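# Gram determinants, norming meshes and polynomial optimization on convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that every polynomial determining compact set in $\mathbb{R}^d$, in particular every convex body, has for $n\ge1$ and $0<\varepsilon\le1$ a norming set for degree $n$ with constant $1+\varepsilon$ and at most $\left((2d+12)\,n/\sqrt{\varepsilon}\right)^d$ points. This contains the existence theorems of Piazzon and Vianello for smooth and for general convex bodies. The proof uses elementary linear algebra and Chebyshev polynomials, with no derivative estimate and no boundary geometry. The points are not given by a formula: they are the atoms of a measure that nearly maximizes a quotient of two Gram determinants.

**2020 AMS subject classification:** 41A17, 41A63, 90C26.

**Keywords:** polynomial optimization, norming mesh, Gram determinant, Christoffel function, convex bodies.

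## 1 Introduction

One way to minimize a polynomial on a compact set is to sample it on a finite subset, chosen in advance for all polynomials of the given degree. In this paper we give a simpler proof of the bounds of Piazzon and Vianello [10] on the number of samples that suffice on a convex body.

We write $\mathbb{P}_n^d$ for the real polynomials in $d$ variables of total degree at most $n$, and $\|f\|_X=\sup_{x\in X}|f(x)|$. A compact set $K\subset\mathbb{R}^d$ is *polynomial determining* if no nonzero polynomial vanishes identically on it. Convex bodies have this property, since their interior is nonempty. Following Calvi and Levenberg [4], a *polynomial (norming) mesh* of $K$ is a sequence of finite sets $\mathcal{A}_n\subset K$, with polynomially growing cardinality, such that

$$\|p\|_K\le C\,\|p\|_{\mathcal{A}_n}\ ,\quad\forall p\in\mathbb{P}_n^d\ , \tag{1}$$

where $C$ does not depend on $n$. At least $\binom{n+d}{d}$ points are needed, so a mesh with $\mathcal{O}(n^d)$ points is called *optimal*. The link with optimization is the following known estimate.

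**Proposition 1** (cf. [14]). *If $\mathcal{A}_n\subset K$ satisfies (1) with $C=1+\varepsilon$, then*

$$\min_{\mathcal{A}_n}p-\min_Kp\le\varepsilon\left(\max_Kp-\min_Kp\right),\quad\forall p\in\mathbb{P}_n^d\ . \tag{2}$$

*Proof.* With $q=\max_Kp-p$, the left side equals $\|q\|_K-\|q\|_{\mathcal{A}_n}\le\varepsilon\|q\|_{\mathcal{A}_n}$, and the right side equals $\varepsilon\|q\|_K$. □

The main theorem of [10] provides meshes with constant $1+\varepsilon$ and $\mathcal{O}((n/\sqrt\varepsilon)^d)$ points on convex bodies with $C^2$ boundary. Its proof estimates the Dubiner distance through the Rolling Ball Theorem and Totik's Szegő-type tangential inequality, and then uses geodesic nets of the boundary. For general convex bodies the same paper obtains $\mathcal{O}((n^2/\varepsilon)^d)$ points, from a Markov inequality and the inequalities of Bieberbach and Leichtweiss.

Optimal meshes with a fixed constant have been studied by several authors. Kroó [7] and Piazzon [9] constructed them on classes of smooth domains by Bernstein-type inequalities. Kroó conjectured that they exist on all convex bodies, and proved this in the plane [8]. Bos and Vianello [3] showed that the nodes of a positive quadrature formula form a norming set, with a constant controlled by a *ratio of Christoffel functions*. Prymak [13] used their criterion for a second proof in the plane, based on sharp geometric estimates of the Christoffel function of Lebesgue measure. Dai and Prymak [5] settled the conjecture in all dimensions, also with constant $1+\varepsilon$, by a long argument involving a Dubiner-type metric, its doubling property and fast decreasing polynomials.

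On arbitrary polynomial determining compact sets, Fekete points give meshes of cardinality $\mathcal{O}((n\log n)^d)$, cf. [2, Prop. 23]. The logarithm was recently removed for uniformly perfect subsets of the line and their products [12], and, for complex polynomials, on quasicircles [11].

Our starting point is the criterion of Bos and Vianello, which we reprove. Instead of estimating the Christoffel functions of a given measure, we *choose the measure* so that their ratio is bounded. The geometry of $K$ then plays no role, and there is no net to construct or to count. The model for this choice is the argument of Kiefer and Wolfowitz [6], who maximize one Gram determinant and perturb by a point mass. We apply it to a quotient of two determinants. To our knowledge this step (Lemma 1) is new, and so is the resulting existence of optimal meshes on all polynomial determining compact sets.

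In Section 2 we give the whole proof, which yields constant $1+\varepsilon$ with at most $((2d+12)\,n/\sqrt\varepsilon)^d$ points for $0<\varepsilon\le1$. In Section 3 we check that this contains both results of [10], and in Section 4 we compare the bound with the example computed there.

## 2 Polynomial determining compact sets

Let $K\subset\mathbb{R}^d$ be a polynomial determining compact set, and fix $n\ge1$. Since (1) is invariant under dilations, we assume that $K\subset[-1,1]^d$.

Let $V_m$ be the space of polynomials of degree less than $m$ in each variable, and let $v_m(x)$ be the column vector of its $m^d$ monomials. Denote by $\mathcal{M}$ the set of finite sums $\mu=\sum_iw_i\delta_{a_i}$, with $a_i\in K$ and $w_i>0$, for which $\|q\|_\mu=(\int q^2d\mu)^{1/2}$ is a norm on $V_{2n}$. The total mass is not prescribed, so $\mathcal{M}$ is closed under adding point masses on $K$. It is also nonempty. Indeed, the vectors $v_{2n}(x)$, $x\in K$, span $\mathbb{R}^{(2n)^d}$ because $K$ is determining, and we can take as atoms the points of a basis.

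For $\mu\in\mathcal{M}$ and $m\in\{n,2n\}$, the *Gram matrix* $G_m(\mu)=\int v_mv_m^T\,d\mu$ is positive definite. The *reciprocal Christoffel function* of $\mu$ is

$$\kappa_m(x):=v_m(x)^TG_m(\mu)^{-1}v_m(x)=\max_{q\in V_m,\ \|q\|_\mu=1}q(x)^2\ . \tag{3}$$

The second equality is the Cauchy–Schwarz inequality, and $\kappa_m>0$ because $V_m$ contains the constants. Adding a point mass changes the Gram matrix by a matrix of rank one, so the identity $\det(G+tvv^T)=(1+t\,v^TG^{-1}v)\det G$ gives

$$\det G_m(\mu+t\delta_x)=\left(1+t\,\kappa_m(x)\right)\det G_m(\mu)\ . \tag{4}$$

**Lemma 1.** *There is a measure $\mu\in\mathcal{M}$ with at most $(4n)^d$ atoms such that*

$$\kappa_{2n}(x)\le2^{d+2}\,\kappa_n(x)\ ,\quad\forall x\in K\ . \tag{5}$$

*Proof.* Set $s=2^d$. We first show that

$$\Phi(\mu):=\frac{\det G_{2n}(\mu)}{(\det G_n(\mu))^{s}}\le1\ ,\quad\forall\mu\in\mathcal{M}\ . \tag{6}$$

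We argue as in the proof of the Hadamard–Fischer inequalities. By Gram–Schmidt orthogonalization, the Gram determinant of a list of vectors, in any order, is the product of the squared distances of each vector from the span of its predecessors. Let $f_1,\dots,f_N$ be the monomials of $V_n$, and let $h_1,\dots,h_N$ be their distances in this sense, for the norm $\|\cdot\|_\mu$.

List the monomials of $V_{2n}$ in $s$ consecutive blocks $uf_1,\dots,uf_N$, one for each $u=x^{n\beta}$ with $\beta\in\{0,1\}^d$. If $r\in\mathrm{span}(f_1,\dots,f_{j-1})$, then $ur$ is a combination of predecessors of $uf_j$, and $\|uf_j-ur\|_\mu\le\|f_j-r\|_\mu$ because $|u|\le1$ on $K$. Hence the distance attached to $uf_j$ is at most $h_j$. Each block thus contributes at most $h_1^2\cdots h_N^2=\det G_n(\mu)$ to the product, which proves (6).

Since $0<\sup_{\mathcal{M}}\Phi\le1$ and $e<5$, we can choose $\mu\in\mathcal{M}$ with $\Phi(\mu)\ge\frac e5\sup_{\mathcal{M}}\Phi$. Given $x\in K$, take $t=1/(s\,\kappa_n(x))$. By (4),

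$$\frac5e\ \ge\ \frac{\Phi(\mu+t\delta_x)}{\Phi(\mu)}\ =\ \frac{1+t\,\kappa_{2n}(x)}{(1+1/s)^s}\ \ge\ \frac{1+t\,\kappa_{2n}(x)}{e}\ . \tag{7}$$

Therefore $t\,\kappa_{2n}(x)\le4$, which is (5).

Finally, every entry of $G_n(\mu)$ and $G_{2n}(\mu)$ is a component of the vector $\sum_iw_i\,v_{4n}(a_i)\in\mathbb{R}^{(4n)^d}$. By Carathéodory's theorem, a positive combination of vectors in $\mathbb{R}^D$ is a positive combination of at most $D$ of them. So we can replace $\mu$ by a measure with at most $(4n)^d$ atoms and the same two Gram matrices. This measure belongs to $\mathcal{M}$ and has the same $\kappa_n$ and $\kappa_{2n}$. □

The argument of Bos and Vianello [3] turns (5) into a norming inequality.

**Proposition 2.** *Let $K\subset\mathbb{R}^d$ be a polynomial determining compact set. For every $n\ge1$ there is a set $\mathcal{A}_n\subset K$ with $\mathrm{card}(\mathcal{A}_n)\le(4n)^d$ such that*

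$$\|p\|_K\le2^{d/2+1}\,\|p\|_{\mathcal{A}_n}\ ,\quad\forall p\in\mathbb{P}_n^d\ . \tag{8}$$

*Proof.* Let $\mathcal{A}_n$ be the support of the measure $\mu$ of Lemma 1. Given $x\in K$, choose by (3) a polynomial $q\in V_n$ with $\|q\|_\mu=1$ and $q(x)^2=\kappa_n(x)$. For $p\in\mathbb{P}_n^d$ we have $pq\in V_{2n}$ and $\|pq\|_\mu\le\|p\|_{\mathcal{A}_n}$. By (3) and (5),

$$p(x)^2\,\kappa_n(x)=(pq)(x)^2\le\kappa_{2n}(x)\,\|pq\|_\mu^2\le2^{d+2}\,\kappa_n(x)\,\|p\|_{\mathcal{A}_n}^2\ .$$

Dividing by $\kappa_n(x)$ gives (8). □

To bring the constant down to $1+\varepsilon$ we compose with a Chebyshev polynomial. This is a known device, used for instance by Barvinok [1] in the approximation of convex bodies by polytopes. It gives our main result.

**Proposition 3.** *Let $K\subset\mathbb{R}^d$ be a polynomial determining compact set. For every $n\ge1$ and $\varepsilon\in(0,1]$ there is a set $\mathcal{A}_n(\varepsilon)\subset K$ such that*

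$$\|p\|_K\le(1+\varepsilon)\,\|p\|_{\mathcal{A}_n(\varepsilon)}\ ,\quad\forall p\in\mathbb{P}_n^d\ , \tag{9}$$

$$\mathrm{card}(\mathcal{A}_n(\varepsilon))\le\left(\frac{(2d+12)\,n}{\sqrt\varepsilon}\right)^d. \tag{10}$$

*Proof.* Let $k=\lceil(d/2+2)/\sqrt\varepsilon\,\rceil$, and let $\mathcal{A}_n(\varepsilon)$ be the set $\mathcal{A}_{kn}$ of Proposition 2. It has at most $(4kn)^d$ points, and $k\le(d/2+3)/\sqrt\varepsilon$, so (10) holds.

By homogeneity, it suffices to show that $\|p\|_{\mathcal{A}_{kn}}\le1$ implies $\|p\|_K\le1+\varepsilon$. Let $T_k$ be the Chebyshev polynomial of degree $k$. Then $T_k\circ p\in\mathbb{P}_{kn}^d$ is bounded in modulus by $1$ on $\mathcal{A}_{kn}$, hence by $2^{d/2+1}$ on $K$. On the other hand, for real $y$ with $|y|>1+\varepsilon$,

$$|T_k(y)|\ge\tfrac12\left(|y|+\sqrt{y^2-1}\right)^k>\tfrac12\left(1+\sqrt\varepsilon\right)^k\ge2^{k\sqrt\varepsilon-1}\ge2^{d/2+1}\ ,$$

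where we used $1+\tau\ge2^\tau$ for $0\le\tau\le1$. So $p$ takes no such value $y$ on $K$. □

**Remark 1.** *The measure of Lemma 1 can be reached by a finite iteration, similar to Wynn's for optimal designs [15]. Start from any $\mu\in\mathcal{M}$. As long as some $x\in K$ violates (5), add the mass $1/(s\,\kappa_n(x))$ at $x$. By the computation in (7), each step multiplies $\Phi$ by more than $5/e$, so by (6) the process stops. Carathéodory's reduction is then applied once. Each step involves a search over $K$, and we make no claim about its cost.*

**Remark 2.** *Proposition 2 also holds for complex polynomials on a polynomial determining compact set in $\mathbb{C}^d$, with $2(2n)^d$ points and constant $3\cdot2^{d/2}$. Scale $K$ into the unit polydisc, and use Hermitian Gram matrices and squared moduli. Then (3), (4) and (6) hold with the same proofs.*

*In place of Carathéodory's theorem, set $D=(2n)^d$ and let $S$ be the supremum of $\Phi$ over the measures in $\mathcal{M}$ with at most $2D$ atoms. Suppose $\nu=\sum_iw_i\delta_{a_i}\in\mathcal{M}$ has $2D+1$ atoms. Its function $\kappa_{2n}$ satisfies $\sum_iw_i\kappa_{2n}(a_i)=\mathrm{tr}(G_{2n}^{-1}G_{2n})=D$, so some term is less than $1/2$. By (4) with $t=-w_i$, deleting that atom multiplies $\det G_{2n}$ by more than $1/2$ and does not increase $\det G_n$. Hence $\Phi(\nu)\le2S$.*

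*Now choose $\mu$ with at most $2D$ atoms and $\Phi(\mu)\ge eS/5$. Then (7) holds with $10/e$ on the left, so $\kappa_{2n}\le9\cdot2^d\kappa_n$ on $K$. We conclude as in Proposition 2.*

## 3 Smooth and general convex bodies

We now recover the statements of [10]. Part (i) below is [10, Prop. 6] without the hypothesis of a $C^2$ boundary. Part (ii) is [10, Prop. 3], with the same constant and with an explicit threshold in place of the limit $n^2/\varepsilon\to\infty$.

**Proposition 4.** *Let $K\subset\mathbb{R}^d$ be a convex body, $n\ge1$ and $\varepsilon>0$. There is a finite set $\mathcal{A}_n(\varepsilon)\subset K$ that satisfies the norming inequality (9) and the optimization estimate (2), and has the following properties.*

*(i) If $\varepsilon\le1$, then $\mathrm{card}(\mathcal{A}_n(\varepsilon))\le(2d+12)^d\,(n/\sqrt\varepsilon)^d$.*

*(ii) Let $\sigma=\varepsilon/(1+\varepsilon)$. If $n^2/\varepsilon\ge(d+6)^2/d$, then, for $\alpha=2$ as well as for $\alpha=4$,*

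$$\mathrm{card}(\mathcal{A}_n(\varepsilon))\le C_d\left(\frac{n^2}{\sigma}\right)^d,\qquad C_d=\frac{(\alpha d\sqrt\pi/2)^d}{\Gamma(d/2+1)}\ . \tag{11}$$

*Proof.* Take the sets of Proposition 3, and put $\mathcal{A}_n(\varepsilon)=\mathcal{A}_n(1)$ for $\varepsilon>1$. This gives (9) and (i), and (2) follows from Proposition 1.

For (ii), let $R=n^2/\sigma$. Then $R\ge(d+6)^2/d$, that is, $2d+12\le2\sqrt{dR}$. Since $\sigma\le\min\{\varepsilon,1\}$, the bound (10) gives

$$\mathrm{card}(\mathcal{A}_n(\varepsilon))\le(2d+12)^dR^{d/2}\le(2\sqrt d)^dR^d\ .$$

The unit ball has volume $\pi^{d/2}/\Gamma(d/2+1)$ and contains a cube of side $2/\sqrt d$. Hence $C_d\ge(\alpha\sqrt d)^d\ge(2\sqrt d)^d$, and (11) follows. □

**Remark 3.** *The range of $\varepsilon$ in (i) covers the range $(0,1)$ treated in the proof of [10, Prop. 6]. With $\mathcal{A}_n(\varepsilon)=\mathcal{A}_n(1)$ for $\varepsilon>1$, the order $\mathcal{O}((n/\sqrt\varepsilon)^d)$ holds on every bounded range of $\varepsilon$. No mesh can have this order uniformly as $\varepsilon\to\infty$, since $\binom{n+d}{d}$ points are always needed.*

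## 4 A numerical comparison

Our proof gives the existence statements of [10], but not the explicit point sets built there, which can be smaller than our bound. The example in [10, §5] is a convex Cassini oval, with $d=2$ and $n=4$. Table 1 compares the cardinalities reported there with the bound $(4kn)^2$, $k=\lceil3/\sqrt\varepsilon\,\rceil$, from the proof of Proposition 3. We have only evaluated the bound, and have not computed the corresponding meshes.

Table 1: Cardinalities for degree $n=4$ on the Cassini oval of [10].

| | $\varepsilon=0.2$ | $\varepsilon=0.01$ |
|---|---|---|
| grid-based mesh of [10] | about 19000 | more than $5\cdot10^6$ |
| Dubiner-like mesh of [10] | about 1100 | about 23000 |
| bound $(4kn)^2$ | 12544 | 230400 |

On this smooth domain the Dubiner-like mesh is about ten times smaller than our bound. The last row, however, is valid for every polynomial determining compact set in the plane.

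## References

[1] A. Barvinok, Thrifty approximations of convex bodies by polytopes, Int. Math. Res. Not. (2014), 4341–4356; arXiv:1206.3993.

[2] T. Bloom, L. Bos, J.-P. Calvi and N. Levenberg, Polynomial interpolation and approximation in $\mathbb{C}^d$, Ann. Polon. Math. 106 (2012), 53–81.

[3] L. Bos and M. Vianello, Tchakaloff polynomial meshes, Ann. Polon. Math. 122 (2019), 221–231.

[4] J.-P. Calvi and N. Levenberg, Uniform approximation by discrete least squares polynomials, J. Approx. Theory 152 (2008), 82–100.

[5] F. Dai and A. Prymak, Optimal polynomial meshes exist on any multivariate convex domain, Found. Comput. Math. 24 (2024), 989–1018.

[6] J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems, Canad. J. Math. 12 (1960), 363–366.

[7] A. Kroó, On optimal polynomial meshes, J. Approx. Theory 163 (2011), 1107–1124.

[8] A. Kroó, On the existence of optimal meshes in every convex domain on the plane, J. Approx. Theory 238 (2019), 26–37.

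[9] F. Piazzon, Optimal polynomial admissible meshes on some classes of compact subsets of $\mathbb{R}^d$, J. Approx. Theory 207 (2016), 241–264.

[10] F. Piazzon and M. Vianello, Markov inequalities, Dubiner distance, norming meshes and polynomial optimization on convex bodies, Optim. Lett. 13 (2019), 1325–1343.

[11] D. Pinasco, J.P. Pinasco and M.V. Venuti, Optimal polynomial meshes on quasicircles via conformal scale comparison, arXiv:2611.32577 (2026).

[12] D. Pinasco and M.V. Venuti, Optimal polynomial meshes beyond geometric boundary regularity via Green sublevels, arXiv:2608.27618 (2026).

[13] A. Prymak, Geometric computation of Christoffel functions on planar convex domains, arXiv:2003.12833 (2020).

[14] M. Vianello, An elementary approach to polynomial optimization on polynomial meshes, J. Math. Fund. Sci. 50 (2018), 84–91.

[15] H.P. Wynn, The sequential generation of D-optimum experimental designs, Ann. Math. Statist. 41 (1970), 1655–1664.
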